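# Conditional Strong Independence Screening without Smoothness: Hardy–Weinberg Equilibrium Makes Conditional Independence Testable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening $p$ genetic variants against a non-Euclidean response requires a threshold that separates active from inactive variants. Choosing it amounts to testing conditional independence, and with a continuous confounder no valid test has power unless the model is restricted. We show that one standard genetic restriction suffices: Hardy–Weinberg proportions given the confounder, with an arbitrary measurable allele frequency. Under this condition, for $n$ i.i.d. subjects, a statistic computed from matched groups of four has an explicit threshold that controls the family-wise error at every sample size. The confounder may have any dimension and need not be observed. If it is observed and $\log p=o(n)$, the procedure eventually recovers any fixed finite active set exactly, for responses and confounders in arbitrary Polish spaces. Signals of order $\sqrt{\log p/n}$ suffice when the matching error is of no larger order, and no valid procedure improves this order in general. We also find the best error exponent for a single variant and a nonatomic confounder. Finally, for models that only restrict the two conditional marginal laws to weakly closed families, we determine exactly when a valid and consistent test of conditional independence exists.

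**Keywords:** Conditional independence testing, conditional strong independence screening, Hardy–Weinberg equilibrium, non-Euclidean response, unmeasured confounding.

## 1. Introduction

Imaging genetics relates genotypes to objects such as the outline of the corpus callosum. An association between a single nucleotide polymorphism (SNP) and such an object may be produced entirely by age, ancestry or another confounder. An investigator therefore wants the list of SNPs that remain dependent on the response given the confounder, with a guarantee that the list contains nothing else.

Sure independence screening (Fan and Lv, 2008) and its conditional versions (Barut, Fan and Verhasselt, 2016; Wen et al., 2018) rank predictors by a marginal utility. Gao et al. (2025) brought conditional screening to metric-valued responses through the conditional ball correlation. They established the strong screening property, that is, exact recovery of the active set. Their theorem uses a geometric condition on the response space, a Lipschitz condition in the confounder, and a threshold tied to the unknown minimum signal. They leave open how to choose the threshold and how to handle a high-dimensional confounder.

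Both questions meet the same obstacle. Shah and Peters (2020) proved that a test of conditional independence with a continuous confounder cannot have power above its level, and Sutherland (2026) showed that even pointwise testability fails. Positive results rely on additional information:

- smoothness in the confounder (Neykov, Balakrishnan and Wasserman, 2021; Kim et al., 2022), or monotonicity in it (Hore et al., 2025);
- a known conditional law of the predictor (Candès et al., 2018), or a fitted factor model for it (Song, Hao and Storey, 2015);
- parental genotypes (Spielman, McGinnis and Ewens, 1993; Bates et al., 2020).

Recent tests for random objects also depend on estimating conditional laws or operators accurately (Zhou and Müller, 2025; Tan, Li and Xue, 2026; Zhang, Yang and Shao, 2026).

This article shows that none of this is needed for genotypes that are in Hardy–Weinberg proportions given the confounder. Consider subjects who share the same response and covariates. If a SNP is inactive, any remaining confounding can only create a *deficit* of heterozygotes among them. If it is active and the confounder is observed, some such groups must have an *excess*. Poor adjustment can thus hide a signal, but it cannot create one.

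We turn this observation into a dependence measure, the conditional heterozygote excess (CHE), and a screening procedure, CHE-CSIS. Under the Hardy–Weinberg condition, its false positives are controlled by a threshold depending only on $n$, $p$ and the error level. With an observed confounder, it has the strong screening property for every fixed law with finitely many active SNPs, provided $\log p=o(n)$. We complement these results with lower bounds and with a general theorem on testability. In particular, conditional independence is testable for a binomial predictor with two trials, although it is not for a binomial predictor with one.

Several ingredients have earlier sources. The heterozygote deficit in a mixed population is due to Wahlund (1928), and disequilibrium among cases has served as an association signal (Nielsen, Ehm and Weir, 1998). Our pair score is the contrast that Lee (2003) and Manichaikul et al. (2010) sum over markers to infer kinship; we sum over matched subjects at one marker. Conditional dependence measures built from neighbors appear in Azadkia and Chatterjee (2021). The gain from knowing the noise level has a precedent in the confidence sets of Li (1989). To our knowledge, the tests, screening guarantees and characterization below are new.

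Section 2 fixes the setting, and Section 3 presents the measure and the procedure. Section 4 studies optimality, Section 5 treats general families of conditional laws, and Section 6 discusses limitations. All proofs are in Supplement A.

## 2. Preliminaries

### 2.1 Notations

Let $X_1,\dots,X_p\in\{0,1,2\}$ be genotypes. The response $Y$ and the confounder $Z$ take values in Polish spaces $\mathcal Y$ and $\mathcal Z$. The subjects $(X_{1i},\dots,X_{pi},Y_i,Z_i)$, $i\le n$, are i.i.d. Dependence among the SNPs is unrestricted.

Besides the genotypes we observe $V$, a measurable function of $(Y,Z)$ with values in a separable metric space. The main case is $V=(Y,Z)$. If only a function $W$ of $Z$ is recorded, then $V=(Y,W)$.

Let $\mathbb S$ be the set of probability vectors $u=(u_0,u_1,u_2)$, with Euclidean norm $\|\cdot\|$. The Hardy–Weinberg vector, the allele frequency and the disequilibrium coefficient are
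$$
b(f)=\big((1-f)^2,\,2f(1-f),\,f^2\big),\qquad m(u)=\tfrac12u_1+u_2,\qquad D(u)=u_2-m(u)^2 .
$$
Direct calculation gives
$$
D(u)=u_0u_2-\tfrac14u_1^2\in[-\tfrac14,\tfrac14],\qquad u=b(m(u))+D(u)\,(1,-2,1).\tag{1}
$$
Thus $D(u)<0$ means an excess of heterozygotes. Let $q_r(V)\in\mathbb S$ be the conditional law of $X_r$ given $V$, and write $m_r=m(q_r(V))$ and $D_r=D(q_r(V))$.

### 2.2 Problem formulation

As in Gao et al. (2025), the target is the active set
$$
\mathcal A=\{r: X_r\text{ and }Y\text{ are not conditionally independent given }Z\}.
$$
We make one structural assumption.

**(C1)** For each $r$, the conditional law of $X_r$ given $Z$ is $b(f_r(Z))$ for some measurable $f_r:\mathcal Z\to[0,1]$.

Condition (C1) says that a subject's two alleles are i.i.d. given $Z$. It is the usual model for structured populations (Pritchard, Stephens and Donnelly, 2000; Song, Hao and Storey, 2015), here with no restriction on the unknown functions $f_r$. It does not require equilibrium in the pooled population.

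A screening procedure $\hat{\mathcal M}$ is *valid at level* $\alpha\in(0,1)$ if $\mathbb P(\hat{\mathcal M}\subseteq\mathcal A)\ge1-\alpha$ under every law satisfying (C1).

## 3. Methods

### 3.1 Conditional heterozygote excess (CHE)

**Definition 1.** The conditional heterozygote excess of $X_r$ is
$$
\theta_r=E(1-2D_r)^2-1 .
$$

The definition involves only the law of $(X_r,V)$, and it contains no regression on $Z$ alone that would have to be subtracted.

**Theorem 1.** *Assume (C1).*

*(i) If $r\notin\mathcal A$, then $D_r=\operatorname{Var}\{f_r(Z)\mid V\}\ge0$ and $\theta_r\le0$.*

*(ii) Let $V=(Y,Z)$ and $\Delta_r=E\|q_r(V)-b(f_r(Z))\|^2$. Then*
$$
\theta_r=4E\{m_r-f_r(Z)\}^2+4ED_r^2,\qquad \tfrac27\Delta_r\le\theta_r\le6\Delta_r .
$$
*In particular, $\theta_r>0$ if and only if $r\in\mathcal A$. Moreover, $\theta_r\ge E\,\mathcal V^2(X_r,Y\mid Z)$, where $\mathcal V^2$ is the conditional ball covariance of Gao et al. (2025).*

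*(iii) Let $V=(Y,W)$ and $\bar f_r=E\{f_r(Z)\mid W\}$. Then*
$$
\theta_r=4E(m_r-\bar f_r)^2-4E\{f_r(Z)-\bar f_r\}^2+4ED_r^2 .
$$

Part (ii) places no geometric condition on the shape space. Part (iii) covers hidden confounding. It shows that CHE is positive whenever the response explains more allele frequency variance, beyond $W$, than the unrecorded part of the confounder does.

To estimate $\theta_r$, define the pair score
$$
\psi(x,x')=\begin{cases}3/2,&x=x'=1,\\ 0,&\{x,x'\}=\{0,2\},\\ 1,&\text{otherwise.}\end{cases}
$$
Let $N=\lfloor n/4\rfloor\ge1$. A *blocking* partitions the first $4N$ subjects into ordered quadruples $B=(i,j,k,l)$. It may depend on $r$, on $V_1,\dots,V_n$, and on auxiliary data independent of the sample. Set
$$
\hat\theta_r=\frac1N\sum_{B=(i,j,k,l)}\psi(X_{ri},X_{rj})\,\psi(X_{rk},X_{rl})-1 .
$$
The *matching error* of the blocking is
$$
\varepsilon_r=\frac1N\sum_B\max_{i,j\in B}\|q_r(V_i)-q_r(V_j)\|^2 .
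$$

Our default is *greedy blocking*. For block size $k$, find the remaining subject whose $(k-1)$th nearest remaining neighbor is closest, and call that distance the radius. Remove this subject and those $k-1$ neighbors as a block, and repeat. Ties are broken by index. The rule uses only comparisons of distances and has no bandwidth. Once the blocks are formed, each SNP costs $O(n)$ operations.

**Theorem 2.** *Let $t(x)=\frac85\sqrt{x/N}$ for $x>0$. For every law and every blocking, each of the inequalities*
$$
\hat\theta_r\le\theta_r+\tfrac32t(x),\qquad \hat\theta_r\ge\theta_r-4\varepsilon_r-\tfrac32t(x)
$$
*holds with probability at least $1-2e^{-x}$. For every fixed law, greedy blocking gives $\hat\theta_r\to\theta_r$ almost surely.*

The matching error is absent from the first inequality. That inequality therefore gives a lower confidence bound for $\theta_r$ however poor the matches are.

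### 3.2 CHE based conditional strong independence screening

CHE-CSIS has two steps.

1. Form the blocks and compute $\hat\theta_1,\dots,\hat\theta_p$.
2. Select
$$
\hat{\mathcal M}=\{r:\hat\theta_r>t_n\},\qquad t_n=\frac85\sqrt{\frac{\log(p/\alpha)}{N}} .
$$

**Theorem 3 (Strong screening property of the CHE-CSIS).** *Assume (C1).*

*(i) For every $n\ge4$, every $p$, every $V$ and every blocking,*
$$
\mathbb P(\hat{\mathcal M}\subseteq\mathcal A)\ge1-\alpha .
$$

*(ii) In the same generality,*
$$
\mathbb P(\hat{\mathcal M}=\mathcal A)\ge1-2\alpha-\mathbb P\big(\theta_r<3t_n+4\varepsilon_r\text{ for some }r\in\mathcal A\big).
$$

*(iii) Fix a law of $(Y,Z,X_1,X_2,\dots)$ with $\mathcal A$ finite. Let $V=(Y,Z)$, use greedy blocking and $\alpha=n^{-2}$, and screen the first $p_n$ SNPs, where $p_n\to\infty$ and $\log p_n=o(n)$. Then, almost surely, $\hat{\mathcal M}=\mathcal A$ for all large $n$.*

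For an imaging study, part (i) means that misjudging the effect of age or omitting ancestry does not inflate the error rate, as long as (C1) holds for the full confounder. Part (iii) assumes no smoothness, no moments, no dimension bound and no knowledge of the signal size.

For signals that shrink with $n$, we control the matching error by either of two conditions.

**(C2)** The range of $V$ has diameter at most $1$, and for each $\delta\in(0,1]$ it is covered by at most $K\delta^{-d}$ sets of diameter at most $\delta$. For $r\in\mathcal A$, the map $q_r$ is Hölder with exponent $\gamma\in(0,1]$ and constant $L$. The constants do not depend on $n$, and the blocking is greedy.

**(C3)** Maps $\tilde q_r$ with values in $\mathbb S$ are fitted by any method on independent data, and
$$
\max_{r\in\mathcal A}\ \frac1n\sum_{i=1}^n\|\tilde q_r(V_i)-q_r(V_i)\|^2=o_P(n^{-\kappa}).
$$
For SNP $r$, greedy blocking is applied to the points $\tilde q_r(V_i)$.

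**Corollary 1.** *Assume (C1) and $\min_{r\in\mathcal A}\theta_r\ge cn^{-\kappa}$, with $c>0$ and $0\le\kappa<1/2$. Let $\alpha\to0$ and $\log(p/\alpha)=o(n^{1-2\kappa})$. If (C2) holds with $\kappa<2\gamma/d$, or if (C3) holds, then $\mathbb P(\hat{\mathcal M}=\mathcal A)\to1$.*

The smoothness and accuracy requirements concern only the active SNPs, and they affect only power. Under (C3), the dimensions of $Y$ and $Z$ enter only through the prediction error of the chosen method.

## 4. Limits of Valid Screening

### 4.1 The minimum signal

**Theorem 4.** *Let $1\le s\le p$, $0<t\le1/8$, $\mathcal Z=[0,1]$, $\mathcal Y=\{-1,1\}^s$ and $V=(Y,Z)$. There is a law $P$ satisfying (C1) with the following properties.*

*(a) All $f_r$ equal $1/2$, the confounder is independent of the other variables, and $\mathcal A=\{1,\dots,s\}$.*

*(b) For $r\in\mathcal A$, we have $\theta_r\ge t$, and $q_r$ depends only on the $r$th coordinate of $Y$.*

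*(c) Every procedure valid at level $\alpha$ satisfies*
$$
P(\hat{\mathcal M}=\mathcal A)\le\alpha+\frac12\sqrt{\frac{e^{2nt^2}-1}{s}} .
$$

With $s=1$, a signal $t=o(n^{-1/2})$ is undetectable even for a binary response. The exponent $1/2$ in Corollary 1 therefore cannot be raised.

With $s=p$ and $t^2=\log p/(4n)\le1/64$, the probability of recovery is at most $\alpha+p^{-1/4}/2$. For these laws, blocking on the $r$th coordinate of $Y$ leaves at most one mixed block, so $\varepsilon_r\le2/N$. Theorem 3(ii) then shows that a constant multiple of $\sqrt{\log(p/\alpha)/n}$ is enough. For fixed $\alpha$, the two bounds agree up to a constant factor.

### 4.2 The exact exponent for one variant

We now consider tests based on $(X_{ri},V_i)_{i\le n}$ alone. Such a test is valid at level $\alpha$ if it rejects with probability at most $\alpha$ whenever $X_r$ is inactive and satisfies (C1). Define
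$$
J(u)=\mathrm{KL}\big(u\,\|\,b(m(u))\big)\,\mathbf 1\{D(u)<0\},\qquad I_r=E\,J(q_r(V)),
$$
where KL is the Kullback–Leibler divergence. Form greedy blocks of size $k$ from the first $k\lfloor n/k\rfloor$ subjects, and let $\hat q_B$ be the vector of genotype proportions in block $B$. Reject when
$$
\sum_B\big\{kJ(\hat q_B)-2\log(k+1)\big\}\ge\log(1/\alpha).\tag{2}
$$

**Theorem 5.** *Test (2) is valid at level $\alpha$ for all $n$ and $k$. Fix a law of $(X_r,Y,Z)$ and a constant $c>0$.*

*(i) If $c<I_r$, $k\to\infty$ and $k=o(n)$, then the power of (2) at level $e^{-cn}$ tends to $1$.*

*(ii) Suppose that the law of $Z$ is nonatomic. If $c>I_r$, then every sequence of tests valid at level $e^{-cn}$ has power tending to $0$. If $I_r=0$, then no valid test has power above its level at any sample size.*

For a single SNP and a nonatomic confounder, heterozygote excess given $V$ is thus the only evidence that a valid test can use. This holds whether or not $Z$ is observed.

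## 5. Testability Beyond Genotypes

Let $X$, $Y$ and $Z$ be observed and take values in Polish spaces, with $\mathcal Z$ uncountable. Let $\mathcal F$ and $\mathcal H$ be nonempty, weakly closed families of probability measures on the spaces of $X$ and $Y$. Consider the model of all joint laws such that
$$
P_{X\mid Z}\in\mathcal F\quad\text{and}\quad P_{Y\mid Z}\in\mathcal H\quad\text{almost surely.}
$$
Nothing is assumed about how these laws vary with $Z$. The null hypothesis is conditional independence of $X$ and $Y$ given $Z$, and all other laws in the model are alternatives.

**Definition 2.** A family $\mathcal F$ is *mixture-free* if, whenever $\mu\in\mathcal F$ equals $\int\nu\,G(d\nu)$ for a probability measure $G$ on $\mathcal F$, the measure $G$ is the point mass at $\mu$.

**Theorem 6.** *The following statements are equivalent.*

*(a) At least one of $\mathcal F$ and $\mathcal H$ is mixture-free.*

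*(b) For each $\alpha\in(0,1)$, there are tests of level $\alpha$ at every sample size whose power tends to $1$ at every alternative.*

*(c) For every alternative, some test at some sample size has power greater than its size.*

Binomial laws with a fixed number of at least two trials are mixture-free, and so are Poisson laws. In both cases, the first two factorial moments force the mixing variance to vanish. The translates of any fixed law on $\mathbb R^d$ are also mixture-free, as one sees by dividing characteristic functions near the origin. Hence a Poisson variable, or a regression with known additive noise law, makes conditional independence testable with an arbitrary regression function.

Bernoulli laws, normal laws with unknown variance, and the family of all laws on a space with at least two points are not mixture-free.

## 6. Conclusion and Discussion

Under conditional Hardy–Weinberg proportions, the threshold for conditional screening can be written down in advance. Protection against false positives then requires neither a smooth nor an observed confounder, and an observed confounder permits exact recovery of every fixed finite active set.

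Condition (C1) matters in one direction. For an inactive SNP, suppose only that $D(P_{X_r\mid Z})\ge-\eta$ for some $\eta\ge0$. Theorem 3(i) then holds with $t_n+4\eta(1+\eta)$ in place of $t_n$, as its proof shows. Inbreeding therefore does not affect validity. Heterozygote excess can do so, and it may arise from recent admixture, genotyping error, or conditioning on a linked marker or on a consequence of the genotype.

The protection also costs power. For the 371 subjects and 6,995 SNPs of Gao et al. (2025), $t_n$ is about $0.57$ at $\alpha=0.05$, so the procedure is suited to much larger samples or strong effects. Theorem 4 shows that the order of this cost is unavoidable. We have not carried out numerical studies, and we do not know the optimal rate when the matching error dominates.

## Supplement A: Technical Proofs

We drop the index $r$ when it is fixed and write $q_i=q(V_i)$. We use the inequality of Hoeffding (1963): an average of $N$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $t$ or more with probability at most $\exp(-2Nt^2/\ell^2)$.

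We have $m(u)=\frac12+\frac12(u_2-u_0)$, and the gradient of $u_0u_2-u_1^2/4$ has norm at most $1$ on $\mathbb S$. Hence
$$
\{m(u)-m(u')\}^2\le\tfrac12\|u-u'\|^2,\qquad |D(u)-D(u')|\le\|u-u'\|.\tag{3}
$$

### A.1 Three lemmas

**Lemma 1.** *For independent genotypes $\xi\sim u$ and $\xi'\sim u'$,*
$$
E\psi(\xi,\xi')=1-D(u)-D(u')-\{m(u)-m(u')\}^2.\tag{4}
$$
*For independent $\xi_i\sim q_i$, $i\le4$, put $s_i=1-2D(q_i)$ and $\omega=\max_{i,j}\|q_i-q_j\|$. Then*
$$
0\le\frac14\sum_{i=1}^4s_i^2-E\{\psi(\xi_1,\xi_2)\psi(\xi_3,\xi_4)\}\le4\omega^2.\tag{5}
$$

*Proof.* Checking cases gives
$$
\psi(x,x')=1-\mathbf 1\{x=2\}-\mathbf 1\{x'=2\}+xx'/2 .
$$
Its mean is $1-u_2-u_2'+2m(u)m(u')$, which is (4).

Let $a=(s_1+s_2)/2$ and $a'=(s_3+s_4)/2$. By (3) and (4), the two pair scores have means $a-v$ and $a'-v'$ with $0\le v,v'\le\omega^2/2$. These means, as well as $a$ and $a'$, lie in $[0,3/2]$. Therefore
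$$
0\le aa'-(a-v)(a'-v')=av'+v(a'-v')\le\tfrac32\omega^2 .
$$
Also, by (3),
$$
\frac14\sum_is_i^2-aa'=\frac18\sum_{i\le2<j}(s_i-s_j)^2\in[0,2\omega^2].
$$
Adding the two displays proves (5). ∎

**Lemma 2.** *Apply greedy blocking of size $k$ to the first $n'=k\lfloor n/k\rfloor$ subjects.*

*(a) If $A_1,\dots,A_M$ have diameter at most $\delta$, then at most $(k-1)M+\#\{i\le n':V_i\notin\bigcup_jA_j\}$ subjects lie in blocks of radius greater than $\delta$.*

*(b) Fix the law, let $k=o(n)$, and let $\bar q_i$ be the average of the $q_j$ over the block containing $i$. Then $\frac1{n'}\sum_i\|q_i-\bar q_i\|\to0$ almost surely.*

*Proof.* (a) Consider the first step at which the radius exceeds $\delta$. Each $A_j$ then contains at most $k-1$ remaining subjects, since otherwise a block of radius at most $\delta$ would be available. Every subject to be counted still remains at that step.

(b) Fix $\delta>0$. By separability, finitely many balls of diameter at most $\delta$ cover a set of probability arbitrarily close to $1$. By (a) and the strong law, the fraction of subjects in blocks of radius greater than $\delta$ tends to $0$ almost surely. Letting $\delta\downarrow0$ along a sequence proves the assertion for any bounded Lipschitz function $g$ in place of $q$.

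Such functions are dense in $L^1$ of the law of $V$. With $g_i=g(V_i)$, the triangle inequality gives
$$
\sum_i\|q_i-\bar q_i\|\le2\sum_i\|q_i-g_i\|+\sum_i\|g_i-\bar g_i\| .
$$
The upper limit in (b) is thus at most $2E\|q(V)-g(V)\|$, which can be made arbitrarily small. ∎

The next lemma is a form of the hiding argument of Shah and Peters (2020) and Kim et al. (2022).

**Lemma 3.** *Let $Z$ be nonatomic, and let $U,U'$ be independent uniform variables, independent of $Z$. For a measurable map $\Psi$, let $Q$ be the law of $\Psi(Z,U,U')$. For measurable $g:\mathcal Z\to[0,1]$, let $Q_g$ be the law of $\Psi(Z,g(Z),U')$. Then every test $\phi$ based on $n$ i.i.d. observations satisfies $E_Q\phi\le\sup_gE_{Q_g}\phi$.*

*Proof.* Partition $\mathcal Z$ into $M$ sets of probability $1/M$. Draw $g$ at random, constant on each set, with independent uniform values. Given $Z_1,\dots,Z_n$ lying in distinct sets, the values $g(Z_i)$ are independent and uniform. Two of the $Z_i$ share a set with probability at most $n^2/M$. Hence $E_Q\phi\le E_g(E_{Q_g}\phi)+n^2/M$. Let $M\to\infty$. ∎

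### A.2 Proof of Theorem 1

Write $f=f_r(Z)$, $m=m_r$ and $D=D_r$.

(i) For an inactive SNP, $q(V)=E\{b(f)\mid V\}$. Hence $D=E(f^2\mid V)-E(f\mid V)^2$. Since $0\le D\le1/4$, we get $\theta\le0$.

(iii) By (C1), $ED=P(X=2)-Em^2=Ef^2-Em^2$. Both $f$ and $m$ have conditional mean $\bar f$ given $W$, so
$$
ED=E(f-\bar f)^2-E(m-\bar f)^2 .
$$
Substitute this into $\theta=-4ED+4ED^2$.

(ii) Taking $W=Z$ in (iii) gives the identity. Since $D(b(f))=0$, the bounds (3) yield $\theta\le6\Delta$. For the converse, $\|b'\|^2\le8$ on $[0,1]$, so (1) gives
$$
\|q(V)-b(f)\|^2\le\big(\sqrt8\,|m-f|+\sqrt6\,|D|\big)^2\le14\{(m-f)^2+D^2\}.
$$
Thus $\Delta\le\frac72\theta$. Conditional independence is equivalent to $\Delta=0$.

Finally, $\mathcal V^2(X,Y\mid Z=z)$ is by definition an average of terms $\operatorname{Cov}^2\{\mathbf 1_A(X),\mathbf 1_C(Y)\mid Z=z\}$ over pairs of balls $A$ and $C$. Within $\{0,1,2\}$, either $A$ or its complement has at most one element. By the Cauchy–Schwarz inequality, each term is therefore at most $\frac14E\{\|q(V)-b(f)\|^2\mid Z=z\}$. Hence $E\mathcal V^2\le\Delta/4\le\theta$. ∎

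### A.3 Proof of Theorem 2

Let $\mathcal G$ be generated by $V_1,\dots,V_n$ and the auxiliary data. Given $\mathcal G$, the blocks are fixed and the genotypes are independent with laws $q_i$. The $N$ block scores are then independent and lie in $[0,9/4]$. Since $32Nt(x)^2/81\ge x$, Hoeffding's inequality gives, for either sign,
$$
\mathbb P\big[\pm\{\hat\theta-E(\hat\theta\mid\mathcal G)\}\ge t(x)\big]\le e^{-x}.\tag{6}
$$
Let $S=(4N)^{-1}\sum_{i\le4N}\{1-2D(q_i)\}^2-1$. By (5),
$$
S-4\varepsilon\le E(\hat\theta\mid\mathcal G)\le S .
$$
The variable $S$ is an average of $4N$ i.i.d. terms with mean $\theta$, confined to an interval of length $2$. It deviates from $\theta$ by $t(x)/2$ in a given direction with probability at most $\exp\{-Nt(x)^2/2\}\le e^{-x}$. This proves both inequalities.

The diameter of $\{q_i:i\in B\}$ is at most $\sqrt2$, and also at most $\sum_{i\in B}\|q_i-\bar q_i\|$. For greedy blocking, Lemma 2(b) therefore gives $\varepsilon\to0$ almost surely. Take $x=2\log n$ and apply the Borel–Cantelli lemma. ∎

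### A.4 Proofs of Theorem 3 and Corollary 1

(i) Let $r\notin\mathcal A$. By Theorem 1(i) and (4), every pair score has conditional mean in $[0,1]$ given $\mathcal G$. The two scores in a block are conditionally independent, so $E(\hat\theta_r\mid\mathcal G)\le0$. By (6) with $x=\log(p/\alpha)$, the SNP is selected with probability at most $\alpha/p$. Sum over $r$.

For the variant in Section 6, note that an inactive SNP always satisfies
$$
D_r=E\{D(P_{X_r\mid Z})\mid V\}+\operatorname{Var}\{m(P_{X_r\mid Z})\mid V\}.
$$
Thus $D_r\ge-\eta$, and (4) gives $E(\hat\theta_r\mid\mathcal G)\le(1+2\eta)^2-1$.

(ii) Let $r\in\mathcal A$. By Theorem 2, $\hat\theta_r\ge\theta_r-4\varepsilon_r-\frac32t_n$ outside an event of probability at most $2\alpha/p$. The right side exceeds $t_n$ when $\theta_r\ge3t_n+4\varepsilon_r$. A union bound over active and inactive SNPs proves the claim.

(iii) By (i) and the Borel–Cantelli lemma, false selections occur for only finitely many $n$. For each of the finitely many active SNPs, $\hat\theta_r\to\theta_r>0$ almost surely, while $t_n\to0$. ∎

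For Corollary 1, we have $t_n=o(n^{-\kappa})$. By part (ii), it suffices to show that $\max_{r\in\mathcal A}\varepsilon_r=o_P(n^{-\kappa})$.

Under (C2), Lemma 2(a) shows that at most $K\delta^{-d}$ blocks have radius greater than $\delta$. The $j$th largest radius therefore satisfies $R_j^d\le\min(1,K/j)$. With $\beta=\min(1/2,2\gamma/d)>\kappa$,
$$
\varepsilon_r\le\frac{4L^2}N\sum_{j\le N}R_j^{2\gamma}\le\frac{4L^2}{N}\sum_{j\le N}(K/j)^\beta\le8L^2(K/N)^\beta .
$$

Under (C3), the same argument in the triangle $\mathbb S$ bounds the mean squared radius by $CN^{-1/2}$, with $C$ absolute. In a block of radius $R$, the $q_i$ have diameter at most $2R+2\max_{i\in B}\|\tilde q(V_i)-q_i\|$. Hence
$$
\varepsilon_r\le8CN^{-1/2}+\frac8N\sum_{i\le 4N}\|\tilde q_r(V_i)-q_r(V_i)\|^2 ,
$$
which is $o_P(n^{-\kappa})$ uniformly over $r\in\mathcal A$. ∎

### A.5 Proof of Theorem 4

Put $\delta=\sqrt t/2$, so that $\delta^2\le1/32$, and write $Y^{(r)}$ for the coordinates of $Y$. Under $P$, let $Z$ be uniform, and let $Z$, the pairs $(X_r,Y^{(r)})$ for $r\le s$, and the remaining genotypes be mutually independent. For $r>s$, let $X_r\sim b(1/2)$. For $r\le s$, let $Y^{(r)}$ be a fair sign and
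$$
q_r=\big(\tfrac14-\delta Y^{(r)},\ \tfrac12,\ \tfrac14+\delta Y^{(r)}\big).
$$
Then (C1) holds with $f_r=1/2$. Also $m_r=\frac12+\delta Y^{(r)}$ and $D_r=-\delta^2$, so $\theta_r=4\delta^2+4\delta^4\ge t$.

For $r\le s$, obtain $Q_r$ from $P$ by replacing $q_r$ with $b(m_r)=q_r+\delta^2(1,-2,1)$. Apply Lemma 3, generating $Y^{(r)}$ from $U$ and all remaining randomness from $U'$. When $U$ is replaced by $g(Z)$, the law of $X_r$ given $(Y,Z)$ is a Hardy–Weinberg vector determined by $Z$. Thus $X_r$ is inactive, and all SNPs satisfy (C1). Validity gives $Q_r(r\in\hat{\mathcal M})\le\alpha$. Consequently, the event $\{\hat{\mathcal M}=\{1,\dots,s\}\}$ has probability at most $\alpha$ under $\bar Q=s^{-1}\sum_rQ_r^{\otimes n}$.

The chi-squared divergence of $Q_r$ from $P$ is
$$
\delta^4\left(\frac1{1/4-\delta}+8+\frac1{1/4+\delta}\right)\le24\delta^4\le2t^2 .
$$
Under $P^{\otimes n}$, the likelihood ratios $L_r=dQ_r^{\otimes n}/dP^{\otimes n}$ are independent, with mean $1$ and variance at most $e^{2nt^2}-1$. The total variation distance between $\bar Q$ and $P^{\otimes n}$ is therefore
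$$
\frac12E\Big|\frac1s\sum_rL_r-1\Big|\le\frac12\sqrt{\frac{e^{2nt^2}-1}{s}} .\qquad∎
$$

### A.6 Proof of Theorem 5

For $u\in\mathbb S$ with $D(u)<0$, we have $m=m(u)\in(0,1)$, and we set $e_u(x)=u_x/b(m)_x$. Otherwise set $e_u\equiv1$. This is an instance of the projection construction of Grünwald, de Heide and Koolen (2024), and we verify the needed property directly. If $D(u)<0$ and $\xi\sim b(f)$, then (1) gives
$$
Ee_u(\xi)=1+D(u)\left(\frac{1-f}{1-m}-\frac fm\right)^2\le1 .
$$

*Validity.* For an inactive SNP, each $q_i$ is a mixture of Hardy–Weinberg vectors, so $E\{e_u(X_i)\mid\mathcal G\}\le1$ for every fixed $u$. Moreover,
$$
e^{kJ(\hat q_B)}=\prod_{i\in B}e_{\hat q_B}(X_i)\le\sum_u\prod_{i\in B}e_u(X_i),
$$
where $u$ ranges over the at most $(k+1)^2$ possible values of $\hat q_B$. By conditional independence, the exponential of the left side of (2) has mean at most $1$. Markov's inequality gives validity.

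(i) The function
$$
\mathrm{KL}\big(u\,\|\,b(m)\big)=\sum_xu_x\log u_x-u_1\log2-2m\log m-2(1-m)\log(1-m)
$$
is continuous on $\mathbb S$ and vanishes where $D=0$. Thus $J$ is bounded and uniformly continuous.

For $i\in B$, we have $E(\|\hat q_B-\bar q_i\|^2\mid\mathcal G)\le1/k$. Together with Lemma 2(b), this shows that the average over subjects of $\|\hat q_B-q_i\|$ tends to $0$ in probability. By the law of large numbers for $J(q_i)$, the left side of (2) divided by $n$ tends to $I_r$ in probability. This proves (i).

(ii) Let $P$ be the law of $(X,V)$. Let $Q$ have the same law of $V$, with conditional genotype law $b(m_r)$ where $D_r<0$ and $q(V)$ elsewhere. Then $\mathrm{KL}(P\|Q)=I_r<\infty$.

Every $u$ with $D(u)\ge0$ is a mixture of Hardy–Weinberg vectors. Indeed, for $0<m<1$,
$$
u=(1-\rho)\,b(m)+\rho\{(1-m)\,b(0)+m\,b(1)\},\qquad\rho=\frac{D(u)}{m(1-m)}\in[0,1],
$$
and $u=b(m)$ when $m\in\{0,1\}$.

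We can thus generate $Q$ by obtaining $Y$ and a frequency $F$ as measurable functions of $(Z,U)$, and then drawing $X\sim b(F)$ using $U'$. Replacing $U$ by $g(Z)$ produces an inactive SNP satisfying (C1). By Lemma 3, a test $\phi$ valid at level $\alpha$ has $E_Q\phi\le\alpha$.

If $I_r=0$, then $P=Q$, which proves the last claim. If $I_r<c'<c$ and $\alpha=e^{-cn}$, then
$$
E_P\phi\le P\Big(\sum_i\log\frac{dP}{dQ}(X_i,V_i)>c'n\Big)+e^{c'n}e^{-cn}\to0
$$
by the law of large numbers. ∎

### A.7 Proof of Theorem 6

The argument follows the classical principle that testability is governed by convex hulls (Kraft, 1955). It is immediate that (b) implies (c).

*(a) implies (b).* By symmetry, suppose that $\mathcal F$ is mixture-free. Let $\mathcal C$ be the convex set of all mixtures $\int\nu\,G(d\nu)$ with $G$ a probability measure on $\mathcal F$.

We first show that $\mathcal C$ is weakly closed. Let $\mu_j=\int\nu\,G_j(d\nu)$ converge weakly to $\mu$, and fix $\eta>0$. Choose compact sets $K_l$ with $\sup_j\mu_j(K_l^c)\le\eta4^{-l}$. By Markov's inequality, each $G_j$ gives mass at least $1-\eta$ to
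$$
\{\nu:\nu(K_l^c)\le2^{-l}\text{ for all }l\ge1\},
$$
which is compact by Prokhorov's theorem. A subsequence of $(G_j)$ therefore converges. Its limit is carried by the closed set $\mathcal F$ and represents $\mu$.

By Hahn–Banach separation, each probability measure $\mu\notin\mathcal C$ admits a continuous $g$ with $|g|\le1$, $\int g\,d\mu>0$, and $\int g\,d\nu\le0$ for all $\nu\in\mathcal C$. The space of probability measures is separable and metrizable, so countably many such functions suffice:
$$
\mathcal C=\Big\{\mu:\int g_j\,d\mu\le0\text{ for all }j\Big\}.\tag{7}
$$
Enumerate as $h_1,h_2,\dots$ the functions $g_j(x)\mathbf 1_A(y,z)$, where $A$ ranges over a countable algebra generating the Borel sets of $\mathcal Y\times\mathcal Z$. Under the null, $P_{X\mid Y,Z}\in\mathcal F$, so $Eh_l\le0$ for all $l$.

Conversely, suppose that a law in the model has $Eh_l\le0$ for all $l$. A monotone class argument and (7) give $P_{X\mid Y,Z}\in\mathcal C$ almost surely. Take $z$ outside a null set, and a Borel set $A'$ with $0<P(Y\in A'\mid Z=z)<1$. By (7), the conditional laws of $X$ given $\{Y\in A',Z=z\}$ and given $\{Y\notin A',Z=z\}$ both belong to $\mathcal C$. A strict convex combination of them equals $P_{X\mid Z=z}\in\mathcal F$. Combining their mixing measures and applying Definition 2 shows that both equal $P_{X\mid Z=z}$. Hence $X$ and $Y$ are conditionally independent.

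Every alternative thus has $Eh_l>0$ for some $l$. Reject when
$$
\max_{l\le n}\ \frac1n\sum_{i=1}^nh_l(X_i,Y_i,Z_i)>\sqrt{\frac{2\log(n/\alpha)}n}.
$$
Hoeffding's inequality and a union bound give level $\alpha$. The law of large numbers gives consistency.

*(c) implies (a).* Suppose that neither family is mixture-free. Then there are nondegenerate probability measures $G$ on $\mathcal F$ and $G'$ on $\mathcal H$ whose mixtures lie in $\mathcal F$ and $\mathcal H$. Choose bounded continuous functions $g$ and $g'$ such that $\int g\,d\nu$ is nonconstant under $G$ and $\int g'\,d\nu'$ is nonconstant under $G'$. Let $a(\nu)$ and $a'(\nu')$ be these integrals after centering.

For small $\eta>0$, draw $(\nu,\nu')$ with density $1+\eta\,a(\nu)a'(\nu')$ relative to $G\otimes G'$. Given this pair, draw $X\sim\nu$ and $Y\sim\nu'$ independently. Let $Z$ be nonatomic and independent of all these variables. The resulting law belongs to the model, and it is an alternative because
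$$
\operatorname{Cov}\{g(X),g'(Y)\mid Z\}=\eta\int a^2\,dG\int a'^2\,dG'>0 .
$$
Generate $(\nu,\nu')$ from $U$, and the subsequent draws from $U'$. Replacing $U$ by any measurable function of $Z$ yields a null law in the model. By Lemma 3, no test has power above its size at this alternative, so (c) fails. ∎
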